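\documentclass[journal,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{mydef}{Definition}
\newtheorem{asu}{Assumption}
\newtheorem{col}{Corollary}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks
\begin{document}

\title{Adaptive Fixed Time Stability of Fully Actuated Delayed Systems With Applications to Network Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu obtained finite time stability of a linear delayed system by an adaptive rule that needs a bound on the delays. We obtain fixed time stability, with bounded gains and without knowledge of the delays or the parameters. The system may be any fully actuated network whose right-hand side tends uniformly to zero at the origin and is eventually dominated by a growth function chosen by the designer. One choice covers all polynomial growth. The delays need only satisfy $t-\pi(t)\to\infty$. Each node uses a sign feedback whose gain is computed from the peak of its own state and a counter. For a given linear growth bound, and delay bounds with $t-\pi(t)$ continuous and strictly increasing, we also find the infimum of the worst-case settling time over decentralized controllers that have locally bounded outputs and do not see the initial function. It is a longest-path time in the delay graph, and our controller approaches it. Finally, even for a known scalar linear delayed system, locally bounded static feedback and the usual integral adaptive rules cannot give fixed time stability for all bounded delays. The results are applied to outer synchronization.
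\end{abstract}

\section{Introduction}
A stabilizing controller is judged largely by the time it needs. Under finite time stability (FnTSta), the state is exactly zero after a settling time that may depend on the initial data \cite{BB}. Under fixed time stability (FxTSta), one settling time serves all initial data \cite{Pol}. Both notions are widely used in network synchronization, where the state is the error between a drive network and a response network.

Delays make exact convergence harder, since a state that has reached zero can be driven away again by its own past \cite{Mou,Efi}. A common remedy is to feed back delayed states \cite{Wan,Gan}, which requires the delays to be known. Liu \cite{Liu} avoided this for the system
\begin{align}\label{lin}
\dot p_i(t)=c_1p_i(t)+c_2p_i(t-\pi_i(t))+u_i(t),
\end{align}
with $p_i\in\mathbb R$, $i=1,\dots,m$, by using the controller
\begin{align}\label{static}
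u_i(t)=-c_3\sgn(p_i(t))-c_4p_i(t).
\end{align}
Theorem 1 of \cite{Liu} gives FnTSta when $c_3>|c_2|$ and $c_4$ is large enough, and Theorem 2 there makes both gains adaptive. The adaptive rule needs a bound $\pi(t)$ on the delays, a rate function matched to this bound, and the supremum of the whole state over $[t-\pi(t),t]$. The settling time depends on the initial function. For FxTSta, \cite[Remark 3]{Liu} proposes an extra term of order $|p|^\alpha$ with $\alpha>1$, but we will see that this fails even for a constant delay.

This leaves {\bf Problem 1: ``Can FxTSta be achieved with bounded gains when the parameters and the delays are unknown, and each node measures only its own state?''} A positive answer leads to {\bf Problem 2: ``What is the shortest settling time that a decentralized controller can guarantee?''}

Several works come close to these problems. The two-phases-method of \cite{Liu} goes back to Wang and Chen \cite{WC18,WC19}, who studied finite and fixed time anti-synchronization of delayed neural networks. An adaptive finite time rule for proportional delays appears in \cite{Xiong}, and \cite{LM} extends \cite{Liu} to intermittent and quantized control with bounded delays. Razumikhin-type criteria for FxTSta are given in \cite{Nek}. Adaptive prescribed-time control of delayed systems is obtained in \cite{Hua} through time-varying high gains, whereas we require the gains to stay bounded for all time. Recently, \cite{ZFW} achieved FxTSta of known nilpotent linear systems under unknown input or measurement delays with a known bound. To our knowledge, neither problem above has been answered.

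The contributions are the following.

{\bf (1): Adaptive FxTSta (AFxTSta) is proved for unknown, possibly unbounded delays.} One decentralized controller with bounded gains works for all fully actuated networks whose right-hand side has polynomial growth and tends uniformly to zero at the origin, provided $t-\pi(t)\to\infty$ (Theorem \ref{main}). This is the main result. It strengthens the conclusion of \cite[Theorem 2]{Liu} and removes the information on delays used there. In a variant, the sign gain is an arbitrarily small constant (Theorem \ref{small}).

{\bf (2): The optimal settling time is determined.} Fix a linear growth bound, and delay bounds with $t-\pi(t)$ continuous, strictly increasing and unbounded. Among decentralized controllers that have locally bounded outputs and do not see the initial function, the infimum of the worst-case settling time is a longest-path time in the delay graph (Theorem \ref{opt}).

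{\bf (3): The usual controllers cannot give FxTSta.} For (\ref{lin}) with $c_2\ne0$, every locally bounded static feedback fails for every constant positive delay. Adaptive rules of integral type, including that of \cite{Liu}, fail for some bounded measurable delay (Theorem \ref{neg}).

{\bf (4): The condition for constant gains is made exact.} For any $c_3>0$, controller (\ref{static}) gives FnTSta of (\ref{lin}) for all delays with $t-\pi_i(t)\to\infty$ if and only if $c_4-c_1\ge|c_2|$ (Theorem \ref{const}).

Section \ref{theory} contains the stability theory, and Section \ref{sync} applies it to synchronization. Two examples are worked out in Section \ref{ex}, and Section \ref{con} concludes.

\section{Theories of fixed time stability with delay}\label{theory}
\subsection{The model}
Consider $m$ nodes with states $p_i\in\mathbb R^n$ and dynamics
\begin{align}\label{sys}
\dot p_i(t)=F_i(t,p)+u_i(t),\qquad t\ge0.
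\end{align}
Here $F_i(t,p)$ depends on the path $p=(p_1,\dots,p_m)$ only through its restriction to $(-\infty,t]$. It is measurable in $t$, and continuous in $p$ under uniform convergence on $(-\infty,t]$. Initial functions are bounded and continuous on $(-\infty,0]$. With the Euclidean norm, put
\[
v_i(t)=\|p_i(t)\|,\qquad R=\max_i\sup_{s\le0}v_i(s).
\]

\begin{asu}\label{a1}
There are index sets $\mathcal N_i\ni i$, delay bounds $\pi_{ij}(t)\ge0$, and a nondecreasing $\gamma:[0,\infty)\to[0,\infty)$ with $\lim_{r\downarrow0}\gamma(r)=0$, such that $\|F_i(t,p)\|\le\gamma(P_i(t))$, where
\[
P_i(t)=\max_{j\in\mathcal N_i}\ \sup_{t-\pi_{ij}(t)\le s\le t}v_j(s).
\]
\end{asu}

\begin{asu}\label{a2}
For all $i$ and $j\in\mathcal N_i$, $t-\pi_{ij}(t)\to\infty$ as $t\to\infty$.
\end{asu}

System (\ref{lin}) with measurable delays satisfies Assumption \ref{a1} with $\mathcal N_i=\{i\}$ and $\gamma(r)=(|c_1|+|c_2|)r$.

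The function $\sgn$ acts componentwise and may take any value in $[-1,1]$ at $0$. A solution is locally absolutely continuous for $t\ge0$ and satisfies the closed-loop equation almost everywhere (a.e.). For our controllers, the Appendix shows that solutions exist and can be continued while they stay bounded. Uniqueness is not needed.

\begin{mydef}
The closed loop has FnTSta if solutions exist and extend to $[0,\infty)$, the origin is Lyapunov stable with respect to $R$, and every solution vanishes from some time on. It has FxTSta if, in addition, one such time works for all initial functions and all solutions.
\end{mydef}

Under Assumption \ref{a2}, define for $s\ge0$
\[
\sigma_{ij}(s)=\sup\{t\ge0:t-\pi_{ij}(t)\le s\},
\]
and let $\sigma$ be the maximum of the $\sigma_{ij}$. These functions are finite and nondecreasing, and $\sigma_{ij}(s)\ge s$. For $t>\sigma(s)$, the value $P_i(t)$ involves only states later than $s$.

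\begin{mydef}
A route is a sequence $(i_0,i_1,\dots,i_\ell)$, $\ell\ge1$, with $i_{k-1}\in\mathcal N_{i_k}$ for each $k$ and with $i_1,\dots,i_\ell$ distinct. The node $i_0$ may coincide with one of the others. For $\delta\ge0$, set
\begin{align}\label{route}
\tau_0=0,\qquad \tau_k=\sigma_{i_ki_{k-1}}(\tau_{k-1}+\delta),
\end{align}
and let $H_\delta$ be the maximum of $\tau_\ell$ over all routes.
\end{mydef}

For constant delay bounds, $H_0$ is the largest total delay along a route.

\subsection{FnTSta with constant gains}
We first settle what controller (\ref{static}) can do.

\begin{thm}\label{const}
Let $c_3>0$. System (\ref{lin}) under (\ref{static}) has FnTSta for all measurable delays with $t-\pi_i(t)\to\infty$ if and only if $c_4-c_1\ge|c_2|$.
\end{thm}
\begin{proof}
The components are decoupled, so we drop the index $i$. Put $a=c_4-c_1$ and $b=|c_2|$. At a.e. $t$ with $v(t)>0$,
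\[
\dot v(t)\le-av(t)+bv(t-\pi(t))-c_3 .
\]

{\bf Sufficiency:} Let $a\ge b$. The case $b=0$ is immediate, so let $b>0$ and $\epsilon=c_3/(2b)$. For any $r\ge0$, we have $\dot v\le-c_3/2$ wherever $v(t-\pi(t))\le r$ and $v(t)>\max(r-\epsilon,0)$. Hence $v$ cannot reach a level $r>R$ for a first time, which gives stability and global existence. Moreover, if $v\le r$ on $[s,\infty)$, then $v\le\max(r-\epsilon,0)$ on $[\sigma(s)+1/b,\infty)$. After $\lceil R/\epsilon\rceil$ such steps, $v$ vanishes.

{\bf Necessity:} Let $a<b$. If $c_2>a$, the constant $c_3/(c_2-a)$ is a solution. Otherwise $-b\le a<b$, and for large $A$,
\[
\max_{0\le x\le A}|ax+c_3|<bA.
\]
Take a periodic triangular wave $p$ between $-A$ and $A$, with slopes so small that $y=(\dot p+ap+c_3\sgn p)/c_2$ stays in $[-A,A]$. Let $t-\pi(t)$ be the time on the last completed descending edge at which $p$ equals $y(t)$. This delay is bounded and measurable, and $p$ is a nonzero periodic solution.
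\end{proof}

\begin{rem}
Theorem 1 of \cite{Liu} requires $c_3>|c_2|$ and at least $c_4-c_1>\sqrt m\,|c_2|$. Its $\infty$-norm version requires $c_3>|c_2|$ and at least $c_4-c_1>|c_2|$. Under the last inequality, convergence to zero is a familiar Halanay-type fact, cf. \cite{CW}. Theorem \ref{const} adds the boundary case and the converse, for every $c_3>0$.
\end{rem}

\subsection{AFxTSta with unknown parameters and delays}
The designer chooses $\delta>0$ and a continuous nondecreasing function $\kappa:[0,\infty)\to(0,\infty)$. Divide time into slots $[l\delta,(l+1)\delta)$, $l=0,1,\dots$. A slot is \emph{active} for node $i$ if $p_i$ is not identically zero on it. Let $\nu_i(t)$ be the number of active slots of node $i$ with $(l+1)\delta\le t$, and put
\begin{align}
M_i(t)&=\max_{0\le s\le t}v_i(s),\nonumber\\
z_i(t)&=\max\{M_i(t),\nu_i(t)\},\label{rule}\\
k_i(t)&=\kappa(z_i(t))+M_i(t)/\delta.\nonumber
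\end{align}
The controller is
\begin{align}\label{ctrl}
u_i(t)=-k_i(t)\sgn(p_i(t)).
\end{align}
Besides a clock, a node needs one real register, one counter, and one bit that marks the current slot as active.

\begin{asu}\label{a3}
There is an integer $N\ge0$ such that $\gamma(r)\le\kappa(r)$ for all $r\ge N$.
\end{asu}

The controller does not use $N$. With $\kappa(r)=e^r$, the assumption holds for every $\gamma$ of polynomial growth. Under Assumptions \ref{a2} and \ref{a3}, define
\begin{align}\label{times}
T_0=H_\delta+\delta,\qquad T_{k+1}=\sigma(T_k)+2\delta .
\end{align}

\begin{thm}\label{main}
Let Assumptions \ref{a1} and \ref{a3} hold, and apply (\ref{rule}), (\ref{ctrl}) to system (\ref{sys}). Put $B=\max(R,N)$.

(a) The closed loop has FnTSta, with no condition on the delays. Each node has at most $\lceil B\rceil+1$ active slots, and for all $t\ge0$,
\[
v_i(t)\le B,\qquad k_i(t)\le\kappa(\lceil B\rceil+1)+B/\delta .
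\]

(b) If Assumption \ref{a2} also holds, the closed loop has FxTSta. For every initial function and every solution,
\begin{align*}
v_i(t)&\le N\quad\text{for } t\ge T_0,\\
p(t)&=0\quad\ \text{for } t\ge T_{mN}.
\end{align*}
\end{thm}

The proof rests on two lemmas. They contain a threshold $r\ge0$, which is zero here and positive in the next subsection. Both concern a solution such that, for every $i$,
\begin{align}\label{D}
\dot v_i\le\gamma(P_i)-k_i\quad\text{a.e. on }\{v_i>r,\ z_i\ge N\}.
\end{align}

\begin{lem}\label{back}
Let Assumptions \ref{a1} and \ref{a3} and inequality (\ref{D}) hold.

(i) We have $v_i\le\max(R,N,r)$ as long as the solution exists.

(ii) If $t\ge\delta$ and $v_i(t)>a\ge r$, there is $s\in(t-\delta,t)$ such that $v_i(s)>a$ and
\[
z_i(s)<N\quad\text{or}\quad P_i(s)>z_i(s).
\]
\end{lem}
\begin{proof}
(i) Suppose that a level $B'>\max(R,N,r)$ is first reached at time $t_1>0$, by node $i$. Just before $t_1$, inequality (\ref{D}) applies and gives
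\[
\dot v_i\le\gamma(B')-\kappa(v_i)-v_i/\delta .
\]
As $t\uparrow t_1$, the right side tends to $\gamma(B')-\kappa(B')-B'/\delta<0$. So $v_i$ decreases just before $t_1$, a contradiction.

(ii) We claim that
\begin{align}\label{slope}
v_i(s)>a,\qquad \dot v_i(s)>-M_i(s)/\delta
\end{align}
on a subset of $(t-\delta,t)$ of positive measure. If $v_i\le a$ somewhere in $[t-\delta,t]$, let $t'$ be the last such time. Then $v_i>a$ on $(t',t]$ and $v_i(t)>v_i(t')$, so $\dot v_i>0$ on a subset of $(t',t)$ of positive measure. Otherwise $v_i>a$ on all of $[t-\delta,t]$, and
\[
\int_{t-\delta}^t\dot v_i\,ds>-v_i(t-\delta)\ge-\int_{t-\delta}^t\frac{M_i(s)}{\delta}\,ds .
\]
The claim follows in both cases.

Choose $s$ satisfying (\ref{slope}) outside the null set in (\ref{D}). If $z_i(s)\ge N$, then (\ref{D}) and (\ref{slope}) give
\[
\gamma(P_i(s))>\kappa(z_i(s))\ge\gamma(z_i(s)).
\]
Since $\gamma$ is nondecreasing, $P_i(s)>z_i(s)$.
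\end{proof}

\begin{lem}\label{phases}
Let Assumptions \ref{a1}--\ref{a3} hold. Consider a solution on $[0,\infty)$ that satisfies (\ref{D}) and the following property:

(Q) for each $t\ge0$, if $\max_jv_j\le r$ on $[t,\sigma(t)]$, then $\max_jv_j\le r$ on $[t,\infty)$.

Then, for every $i$, $v_i\le\max(N,r)$ on $[T_0,\infty)$ and $v_i\le r$ on $[T_{mN},\infty)$.
\end{lem}
\begin{proof}
Call a pair $(i,s)$ with $s>0$ a \emph{push} if
\[
v_i(s)>r\quad\text{and}\quad P_i(s)>z_i(s)\ge N .
\]

{\bf Phase I:} We show that no push occurs after time $H_\delta$.

Let $(i,s)$ be a push. There are $j\in\mathcal N_i$ and $t'\in[s-\pi_{ij}(s),s]$ with $v_j(t')>z_i(s)$. If $t'<\delta$, then $s\le\sigma_{ij}(\delta)$, and we stop. If $t'\ge\delta$, apply Lemma \ref{back}(ii) to node $j$ at time $t'$, with $a=z_i(s)\ge v_i(s)>r$. It gives $s'\in(t'-\delta,t')$ with
\[
z_j(s')\ge v_j(s')>z_i(s)\ge N .
\]
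The first alternative of that lemma is therefore excluded, so $(j,s')$ is a push. It satisfies
\begin{align}\label{step}
s'<s\le\sigma_{ij}(s'+\delta),\qquad z_j(s')>z_i(s).
\end{align}
Now repeat the procedure from $(j,s')$.

Along the resulting chain, the times strictly decrease and the values of $z$ strictly increase. Each $z_i$ is nondecreasing in time, so no node carries two pushes of the chain. The procedure therefore stops after some number $\ell\le m$ of pushes.

List these pushes in increasing order of time as $(i_1,s_1),\dots,(i_\ell,s_\ell)$, so that $s_\ell=s$. Let $i_0$ be the node $j$ found at the stopping step. Then $(i_0,\dots,i_\ell)$ is a route and $s_1\le\tau_1$. By (\ref{route}), (\ref{step}) and induction, $s_k\le\tau_k$ for all $k$. Hence $s\le H_\delta$.

If $t\ge T_0$ and $v_i(t)>\max(N,r)$, Lemma \ref{back}(ii) with $a=\max(N,r)$ gives a push later than $t-\delta\ge H_\delta$. This is impossible, and the first assertion follows.

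{\bf Phase II:} We show that the counters end the remaining motion by time $T_{mN}$.

Suppose that $\max_jv_j>r$ somewhere in $[T_{mN},\infty)$. By (Q), for each $k=0,\dots,mN$ there are a node $j_k$ and a time $t_k\in[T_k,\sigma(T_k)]$ with $v_{j_k}(t_k)>r$. Apply Lemma \ref{back}(ii) with $a=r$ to get $s_k\in(t_k-\delta,t_k)$. Since $s_k>H_\delta$, the pair $(j_k,s_k)$ is not a push. Therefore
\begin{align}\label{weak}
v_{j_k}(s_k)>0,\qquad \nu_{j_k}(s_k)\le z_{j_k}(s_k)<N .
\end{align}
For $k<mN$, (\ref{times}) gives
\[
s_{k+1}>T_{k+1}-\delta=\sigma(T_k)+\delta>s_k+\delta .
\]
So the slot containing $s_k$ is active for node $j_k$ and ends before $s_{k+1}$. Some node occurs at least $N+1$ times among $j_0,\dots,j_{mN}$. At its last occurrence its counter is at least $N$, contradicting (\ref{weak}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Since $p_i^T\sgn(p_i)=\|p_i\|_1\ge v_i$, we have $\dot v_i\le\gamma(P_i)-k_i$ a.e. on $\{v_i>0\}$. Thus (\ref{D}) holds with $r=0$. By Lemma \ref{back}(i), $v_i\le B$, and solutions are global.

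Choose $r_0>0$ with $\gamma(r_0)<\kappa(0)$. Since $\dot v_i=0$ a.e. on $\{v_i=0\}$, we obtain
\begin{align}\label{mono}
\dot v_i\le0\quad\text{a.e. on }\{P_i\le r_0\}.
\end{align}
If $R<r_0$, all $v_i$ are nonincreasing until one of them reaches $r_0$, which therefore never happens. This proves Lyapunov stability.

If $\nu_i$ never reaches $\lceil B\rceil$, the bound on active slots is clear. Otherwise, let $t_0$ be the first time at which it does; $t_0$ is a slot boundary. If $v_i(t)>0$ for some $t\ge t_0+\delta$, Lemma \ref{back}(ii) gives $s>t_0$ with $z_i(s)<N$ or $P_i(s)>z_i(s)$. Both are impossible, because $z_i(s)\ge B\ge\max(N,P_i(s))$. So at most one slot after $t_0$ is active. The gain bound and finite time convergence follow, which proves (a).

For (b), suppose that $p=0$ on $[t,\sigma(t)]$. After $\sigma(t)$, each $P_i$ involves only states later than $t$. By (\ref{mono}), all $v_i$ remain zero until one of them reaches $r_0$, and hence forever. So (Q) holds with $r=0$, and Lemma \ref{phases} gives (b).
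\end{proof}

\begin{rem}
The division into two phases follows \cite{WC18,Liu}. Raising a gain in steps until it suffices is a standard idea of switching adaptive control \cite{FB,FMC}, and Phase I is reminiscent of small-gain arguments for networks \cite{DRW}. The feature that gives a fixed time is that a large disturbance cannot pass through the same node twice, whatever the initial function.
\end{rem}

For the usual kinds of delay, the bound becomes explicit.

\begin{col}
(Proportional delays) Under Assumptions \ref{a1} and \ref{a3}, if $\pi_{ij}(t)\le qt$ with $0<q<1$, the settling time under (\ref{ctrl}) is at most $2\delta q^{-1}(1-q)^{-m(N+1)}$.
\end{col}
\begin{proof}
Here $\sigma(s)\le\lambda s$ with $\lambda=1/(1-q)$. Both $\tau_k+\delta$ and $T_k$ obey $y_{k+1}\le\lambda y_k+2\delta$, and routes have $\ell\le m$. Hence $T_{mN}\le2\delta\sum_{j=0}^{m(N+1)}\lambda^j$.
\end{proof}

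\begin{col}
(Bounded delays) Under Assumptions \ref{a1} and \ref{a3}, if $\pi_{ij}(t)\le h$, the settling time under (\ref{ctrl}) is at most $m(N+1)(h+2\delta)$.
\end{col}
\begin{proof}
Here $\sigma(s)\le s+h$ and $T_0\le m(h+\delta)+\delta$.
\end{proof}

\begin{col}
(The system of \cite{Liu}) Controller (\ref{ctrl}) with $\kappa(r)=e^r$ gives FxTSta of (\ref{lin}) for all $c_1,c_2$ and all measurable delays with $t-\pi_i(t)\to\infty$. The settling time is at most $T_N$, where $T_0=\sigma(\delta)+\delta$ and
\[
N=\lceil2\ln\max(1,|c_1|+|c_2|)\rceil .
\]
\end{col}
\begin{proof}
Assumption \ref{a3} holds because $e^{r/2}\ge r$. Apply Theorem \ref{main} with $m=1$ to each component.
\end{proof}

\subsection{AFxTSta with an arbitrarily small sign gain}
A large sign gain causes chattering. The adaptation can instead be placed in the linear term of (\ref{static}). For any constants $c_3,d>0$, and with $z_i,k_i$ from (\ref{rule}), let
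\begin{align}\label{ctrl2}
u_i=-c_3\sgn(p_i)-d(1+z_i)k_i\,p_i .
\end{align}

\begin{thm}\label{small}
Under Assumptions \ref{a1}--\ref{a3}, system (\ref{sys}) with (\ref{ctrl2}) has FxTSta, and the gains are bounded along each solution. More precisely, enlarge $N$ until $r=1/(d(1+N))$ satisfies
\begin{align}\label{rcond}
\gamma(2r)+r/\delta\le c_3 .
\end{align}
Then $p(t)=0$ for $t\ge\sigma(T_{mN})+\delta$.
\end{thm}
\begin{proof}
Such an $N$ exists because $\gamma$ tends to zero at the origin. Almost everywhere on $\{v_i>0\}$,
\[
\dot v_i\le\gamma(P_i)-c_3-d(1+z_i)k_iv_i .
\]
If $v_i>r$ and $z_i\ge N$, then $d(1+z_i)v_i\ge1$, so (\ref{D}) holds. By Lemma \ref{back}(i), solutions are bounded and global. By (\ref{rcond}),
\begin{align}\label{mono2}
\dot v_i\le-r/\delta\quad\text{a.e. on }\{v_i>0,\ P_i\le2r\}.
\end{align}
If $R\le r$, all $v_i$ are nonincreasing until one of them reaches $2r$, and hence forever. This gives Lyapunov stability. The same argument, started at time $\sigma(t)$, gives (Q).

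Lemma \ref{phases} now shows that all $v_i\le r$ on $[T_{mN},\infty)$. After $\sigma(T_{mN})$ we thus have $P_i\le r$, and (\ref{mono2}) brings each $v_i$ to zero within time $\delta$ and keeps it there. The counters then stop, so the gains are bounded.
\end{proof}

\subsection{The optimal settling time}
We now show that the longest route in Theorem \ref{main} cannot be avoided. Fix the sets $\mathcal N_i$ and the bounds $\pi_{ij}$. Let $\mathcal P(L)$ be the class of systems (\ref{sys}) that satisfy Assumption \ref{a1} with $\gamma(r)=Lr$.

\begin{mydef}\label{local}
A local controller consists of sets $U_i(t,x)\subset\mathbb R^n$, defined for locally Lipschitz $x:[0,\infty)\to\mathbb R^n$ and depending only on $t$ and $x|_{[0,t]}$. It acts by $u_i(t)\in U_i(t,p_i)$. We require that:

(i) for every $x$, the map $t\mapsto U_i(t,x)$ has a locally bounded measurable selection;

(ii) every Lipschitz path on $[0,t_0]$, $t_0\ge0$, has a locally Lipschitz continuation to $[0,\infty)$ with $\dot x(t)\in U_i(t,x)$ for a.e. $t>t_0$. We call this continuation a free motion.
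\end{mydef}

A local controller may be nonlinear, time-varying and discontinuous, and may have unlimited memory. It may be designed with knowledge of $L$, the graph and the $\pi_{ij}$. Condition (i) excludes gains that blow up at a finite time or at a barrier. Controllers (\ref{ctrl}) and (\ref{ctrl2}) are local: (i) is clear, and (ii) follows from the Appendix because $\|x\|$ is nonincreasing in free motion.

\begin{thm}\label{opt}
Let $L>0$, and let each $t-\pi_{ij}(t)$ be continuous, strictly increasing and unbounded.

(a) For every local controller and every $T\in[0,H_0)$, there is $t\in(T,H_0)$ such that $\|p(t)\|$ is unbounded over the systems in $\mathcal P(L)$ and their solutions.

(b) The infimum, over local controllers, of the worst-case settling time on $\mathcal P(L)$ equals $H_0$. Controller (\ref{ctrl}) approaches it as $\delta\downarrow0$, if $\kappa(r)\ge Lr$ for all $r$.
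\end{thm}
\begin{proof}
On $[0,\infty)$, $\sigma_{ij}$ is the inverse of $t-\pi_{ij}(t)$ and is continuous. Hence $H_\delta\to H_0$ as $\delta\downarrow0$, and (b) follows from (a) and Theorem \ref{main} with $N=0$. For (a), we send a pulse along a longest route.

\emph{Times.} Take a route with $\tau_\ell=H_0>0$, where $\delta=0$ in (\ref{route}). By deleting initial nodes, we may assume $\tau_1>0$. Put $\rho_k(t)=t-\pi_{i_ki_{k-1}}(t)$, so that $\rho_k(\tau_k)=\tau_{k-1}$. Choose $t_\ell\in(T,H_0)$ and set $t_{k-1}=\rho_k(t_k)$. If $t_\ell$ is close enough to $H_0$, then $0<t_k<\tau_k$ for $k\ge1$, and $t_0<0$.

Successively for $k=0,\dots,\ell$, choose compact intervals $J_k$ and $I_k$ with $t_k\in\operatorname{int}I_k$ and $I_k\subset\operatorname{int}J_k$. By continuity, this can be done so that $J_0\subset(-\infty,0)$ and, for $k\ge1$,
\[
J_k\subset(0,\infty),\qquad \rho_k(J_k)\subset I_{k-1}.
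\]

\emph{Paths.} Fix a unit vector $\xi$ and any $R_\ell>0$. For $k=\ell,\dots,1$, given $R_k$, define $p_{i_k}$ on $[0,\infty)$ as follows. It is a free motion from $0$ until $J_k$ begins. On $J_k$, it is a Lipschitz continuation that equals $R_k\xi$ on $I_k$. Afterwards it is again a free motion.

On $J_k$, take a selection $u_{i_k}$ from Definition \ref{local}(i). Elsewhere take $u_{i_k}=\dot p_{i_k}$. Then $w_k=\dot p_{i_k}-u_{i_k}$ is bounded and vanishes outside $J_k$. Choose $R_{k-1}>0$ with $LR_{k-1}\ge\sup_t\|w_k(t)\|$, and pass to the next $k$.

All nodes other than $i_1,\dots,i_\ell$ move freely from $0$. The initial function of $i_0$ is continuous, is supported in $J_0$, and equals $R_0\xi$ on $I_0$. All other initial functions are zero. The controllers do not see the initial functions, so these choices are consistent even if $i_0$ is one of $i_1,\dots,i_\ell$.

\emph{System.} Let $F_i=0$ for $i\notin\{i_1,\dots,i_\ell\}$, and let
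\[
F_{i_k}(t,p)=R_{k-1}^{-1}\,w_k(t)\,\xi^Tp_{i_{k-1}}(\rho_k(t)).
\]
This linear system belongs to $\mathcal P(L)$. Along the constructed path, $F_{i_k}=w_k$, so the path is a closed-loop solution. It has $v_{i_\ell}(t_\ell)=R_\ell$, and $R_\ell$ was arbitrary.
\end{proof}

\begin{rem}
If $L$ is unknown, controller (\ref{ctrl}) with $\kappa(r)=e^r$ still bounds the state, independently of the initial function, from time $H_\delta+\delta$ on. By Theorem \ref{opt}(a), this time is optimal as $\delta\downarrow0$.

The settling time itself must depend on $L$. Given a local controller and $T>0$, prescribe $p_1=\xi$ on $[0,T]$ and take a bounded response $u_1$ there. Let $F_1(t,p)=-u_1(t)\xi^Tp_1(t)$ on $[0,T]$, and let all other motion be free. This system lies in $\mathcal P(L)$ for large $L$ and has not settled by time $T$.

The dependence on $L$ can, however, be arbitrarily weak. For any nondecreasing unbounded $\omega:(0,\infty)\to\{1,2,\dots\}$, choose $\kappa$ with $\kappa(r)\ge Lr$ whenever $r\ge\omega(L)$. Then Theorem \ref{main} holds with $N=\omega(L)$ for every $L$.
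\end{rem}

\subsection{Failure of static feedback and integral rules}
The peak $M_i$ in (\ref{rule}) cannot be dropped or replaced by an integral of the state. Consider (\ref{lin}) with $m=1$. A controller is of \emph{integral type} if it is a causal map from paths $p$ to measurable signals $u$, does not depend on the actual delay, has $u(t)=0$ whenever $p(t)=0$, and satisfies
\begin{align}\label{int}
|u(t)|\le\Psi\Big(t+|p(t)|+\int_0^t\Psi(|p(s)|)\,ds\Big)
\end{align}
for some nondecreasing $\Psi:[0,\infty)\to[0,\infty)$. For a sign controller we use the selection $\sgn(0)=0$ here, which only reduces the set of solutions.

This class contains (\ref{static}) with any gains whose derivatives are bounded by a locally bounded function of $(t,p(t))$. In particular, it contains the adaptive rule of \cite[Theorem 2]{Liu}.

\begin{thm}\label{neg}
Let $m=1$, $c_2\ne0$ and $h>0$. The controller may depend on $c_1$, $c_2$ and $h$.

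(a) If $|u(t)|\le\Psi(t+|p(t)|)$ for a nondecreasing finite $\Psi$, then (\ref{lin}) with the constant delay $h$ does not have FxTSta.

(b) For every controller of integral type, there is a measurable delay with values in $[0,h]$ for which (\ref{lin}) does not have FxTSta.
\end{thm}
\begin{proof}
(a) We may assume that there is a global solution $p^R$ for each constant initial function $R$. It suffices to prove the following claim for every integer $k\ge0$: for each $A>0$ and all large $R$, $|p^R|\ge A$ on a subinterval of $[(k-1)h,kh]$ of length $3^{-k}h$.

The case $k=0$ is clear. Assume the claim for $k$, fix $A$, and put $C=|c_1|A+\Psi((k+1)h+A)$. Apply the claim with a large level $A'$, and shift the resulting interval by $h$ to get an interval $J$. On $J$, the delayed term has constant sign and modulus at least $|c_2|A'$. So, a.e. on the part of $J$ where $|p^R|<A$, the derivative $\dot p^R$ has that sign and modulus at least $|c_2|A'-C$.

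Thus $p^R$ can cross $(-A,A)$ in only one direction during $J$. The set $\{t\in J:|p^R(t)|<A\}$ is therefore an interval, possibly empty, of length at most $2A/(|c_2|A'-C)$. For large $A'$ this is at most $|J|/3$. One of the remaining pieces of $J$ then has length at least $|J|/3$, which proves the claim for $k+1$.

(b) For integers $K\ge1$ and $0\le k\le K$, the open intervals
\[
J_{K,k}=\tfrac h2\big(k-1+2^{-K},\ k-1+2^{1-K}\big)
\]
are pairwise disjoint. Exactly those with $k=0$ lie in $(-\infty,0)$. If $t\in J_{K,k}$ and $s\in J_{K,k-1}$, then $0<t-s<h$.

For each $K$ we build a path $p^K$ that is zero except for one pulse in each $J_{K,k}$. Pulse $k$ is piecewise linear through the values $0,R_k,-R_k,0$. Its support is a compact subinterval of $J_{K,k}$ of length at most $1/(1+\Psi(R_k))$. Whatever the heights, the integral in (\ref{int}) is then at most $\Psi(0)t+K$. So the response $u^K$ to $p^K$ satisfies
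\[
|u^K|\le\Psi(A_K+R_k)\quad\text{on }J_{K,k},\quad k\ge1,
\]
where $A_K=K+Kh(1+\Psi(0))/2$.

Start with $R_K=1$. For $k=K,\dots,1$, fix pulse $k$, let $D_k$ be its largest absolute slope, and set
\[
R_{k-1}=\big(D_k+|c_1|R_k+\Psi(A_K+R_k)\big)/|c_2| .
\]
Finally fix pulse $0$, which is the initial function. For $t\in J_{K,k}$ with $k\ge1$, and with right derivatives at corners,
\[
y(t)=\big(\dot p^K(t)-c_1p^K(t)-u^K(t)\big)/c_2
\]
lies in $[-R_{k-1},R_{k-1}]$. The descending edge of pulse $k-1$ is an affine bijection onto this interval. Define $t-\pi(t)$ as the preimage of $y(t)$. Do this for all $K$, and put $\pi(t)=0$ at all other $t\ge0$. This gives a single measurable delay with values in $[0,h]$.

By construction, $p^K$ satisfies (\ref{lin}) a.e. on $J_{K,1},\dots,J_{K,K}$. At any other $t\ge0$, the values $p^K(t)$, $\dot p^K(t)$ and $u^K(t)$ are zero. So is $p^K(t-\pi(t))$, because $t-\pi(t)$ equals $t$ or lies in some $J_{K',k'}$ with $K'\ne K$. Thus every $p^K$ solves the same closed loop, and $p^K$ is nonzero at some time after $(K-1)h/2$.
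\end{proof}

\begin{rem}
Part (a) covers (\ref{static}) with any added term of order $|p|^\alpha$, $\alpha>1$. So the assertion on FxTSta in \cite[Remark 3]{Liu} fails for constant positive delays when $c_2\ne0$. The theorem uses the unboundedness of the delayed term. It says nothing against results for bounded activation functions or bounded sets of initial data.
\end{rem}

\section{Fixed time outer synchronization of complex networks with delays}\label{sync}
\subsection{Model description}
We use the drive-response model of \cite{Liu}. The drive network, with $x_i\in\mathbb R^n$, is
\begin{align}
\dot x_i(t)={}&f(x_i(t))+\theta_1\sum_{j=1}^ma_{ij}x_j(t)\nonumber\\
&+\theta_2\sum_{j=1}^mb_{ij}g(x_j(t-\pi_{ij}(t))).\label{drive}
\end{align}
The response states $y_i$ obey the same equations with an added input $u_i$. The functions $f,g$ are continuous and the delays are measurable. We set $\pi_{ij}=0$ when $b_{ij}=0$. Fix a global drive solution and let $e_i=y_i-x_i$. Fixed time outer synchronization (FxTOSyn) means FxTSta of the error system.

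\begin{asu}\label{a4}
There are $C,\alpha\ge0$ such that, for $\phi\in\{f,g\}$ and all $i$, $t\in\mathbb R$ and $\zeta\in\mathbb R^n$,
\[
\|\phi(x_i(t)+\zeta)-\phi(x_i(t))\|\le C\|\zeta\|(1+\|\zeta\|)^\alpha .
\]
\end{asu}

For globally Lipschitz $f$ and $g$, as in \cite{Liu}, this holds with $\alpha=0$ and the same $C$ for all drive solutions. It also holds for polynomial fields, such as the Lorenz field, if the drive solution is bounded. In that case $C$ depends on the bound.

\subsection{Adaptive FxTOSyn}
\begin{thm}
Let Assumptions \ref{a2} and \ref{a4} hold. Apply (\ref{ctrl}) or (\ref{ctrl2}) to the errors $e_i$, with $\kappa(r)=\exp(r)$. Then FxTOSyn is achieved with bounded gains, for all $\theta_1$, $\theta_2$, $(a_{ij})$ and $(b_{ij})$.
\end{thm}
\begin{proof}
Subtracting (\ref{drive}) from the response equations gives a system of the form (\ref{sys}). Let $\mathcal N_i$ consist of $i$ and all $j$ with $a_{ij}\ne0$ or $b_{ij}\ne0$. Assumption \ref{a1} holds with $\gamma(r)=Lr(1+r)^\alpha$, where
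\[
L=C+\max_i\sum_{j=1}^m\big(|\theta_1a_{ij}|+C|\theta_2b_{ij}|\big).
\]
This $\gamma$ satisfies Assumption \ref{a3}, so Theorems \ref{main} and \ref{small} apply.
\end{proof}

\begin{rem}
The adaptive network rules of \cite{Liu} use the errors of all nodes over a known delay window. Here a node uses only its own error, and the coupling needs no sign or connectivity condition. As in \cite{Liu}, every node carries a sign term.
\end{rem}

\section{Examples}\label{ex}
The numbers below are computed from the theorems; no simulation is involved.

\subsection{A scalar delayed system}
{\bf Example 1}: The first example of \cite{Liu} is
\[
\dot p(t)=p(t)+2p(t/2)+u(t).
\]
The conditions obtained there are $c_4>3.071$ and $c_3>2$. Theorem \ref{const} needs only $c_4\ge3$ and $c_3>0$.

Now use (\ref{ctrl}) with $\kappa(r)=e^r$. Since $e^r\ge3r$ for $r\ge2$, we take $N=2$. Here $\sigma(s)=2s$, so $T_0=3\delta$, $T_1=8\delta$ and $T_2=18\delta$. With $\delta=0.01$, every solution vanishes by time $0.18$.

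If the delayed term is $2p(t-1)$ instead, the same controller settles by time $3+6\delta$. With $\kappa(r)=2e^r$ we have $N=0$, and the bound is $1+2\delta$. No local controller guarantees less than $1$ on $\mathcal P(3)$, and no locally bounded static feedback gives any fixed time for this system.

\subsection{The effect of topology}
{\bf Example 2}: Take ten nodes, with delay bound $1$ on each link, undelayed self-dynamics, and $\kappa(r)\ge\gamma(r)=Lr$. On a directed ring, a longest route goes once around, so $H_0=10$. Controller (\ref{ctrl}) settles by time $10+11\delta$. On a bidirectional star, a longest route is (center, leaf, center, another leaf), so $H_0=3$, and the bound is $3+4\delta$.

A centralized controller may treat either network as a single node and approach settling time $1$. So decentralization costs a factor of $10$ on the ring and a factor of $3$ on the star.

\section{Conclusion}\label{con}
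For fully actuated delayed networks that satisfy Assumptions \ref{a1}--\ref{a3}, a peak register and a counter at each node give FxTSta with bounded gains, without knowledge of the parameters or the delays. For a given linear growth bound and the delay bounds of Theorem \ref{opt}, the same controller approaches the optimal settling time among local controllers. Locally bounded static feedback and rules of integral type fail already for a scalar linear system.

Like the rule of \cite{Liu}, our counter tests whether the state is exactly zero, so measurement noise is not covered. Noise, and networks in which only some nodes are actuated, remain for future work.

\section*{Appendix: Existence of solutions}
Consider (\ref{sys}) under Assumption \ref{a1} with (\ref{static}), (\ref{ctrl}) or (\ref{ctrl2}). Let a bounded continuous path be given up to time $t_0\ge0$. Choose $\eta>0$ so that $[t_0,t_0+\eta]$ lies in one slot. The counters are then fixed on this interval, and the gains depend continuously on the path in the uniform norm. For extensions that stay within distance $1$ of $p(t_0)$, the right-hand side is bounded by some $C$. Reduce $\eta$ so that $C\eta\le1$.

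The set $\mathcal K$ of $C$-Lipschitz extensions to $[t_0,t_0+\eta]$ is convex and compact. For $j=1,2,\dots$, replace $\sgn(x)$ by $S_j(x)=\max(-1,\min(1,jx))$ in each component. By dominated convergence, the Picard operator maps $\mathcal K$ continuously into itself. Schauder's theorem gives a fixed point $p^j$.

Along a subsequence, $p^j\to p$ uniformly and $S_j(p^j)\to\chi$ weakly-$*$ in $L^\infty$. Each component of $\chi$ lies in $[-1,1]$. It equals the sign of the corresponding component of $p$ a.e. where that component is nonzero. The terms $F_i(t,p^j)$ converge pointwise and boundedly, and the gains converge uniformly. Passing to the limit in the integral equation shows that $p$ is a solution on $[t_0,t_0+\eta]$.

Finally, let a solution be bounded on a finite interval $[0,t_1)$. Since $\nu_i\le t_1/\delta$, its derivative is bounded. It therefore has a limit at $t_1$ and can be continued.

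\end{document}
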